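# How Much Can Criterion-Driven Nyström Sampling Save? A Nearly Tight Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate kernel selection evaluates a selection criterion on a Nyström approximation of the kernel matrix. Ding et al. (2019) proposed to let the criterion, and hence the labels, drive the choice of columns. For their criterion, the optimal regularized square loss, we determine up to a logarithmic factor the largest saving this idea can give when accuracy is required for all bounded labels. For every kernel matrix of size $l$, if each binary label vector has its own $c$ columns with criterion error $\varepsilon$, then one set of $O(c^2\log l)$ columns has error $O(\varepsilon)$ for all labels in $[-1,1]^l$. The exponent 2 is optimal. For every fixed $\delta>0$, we construct kernel matrices of size polynomial in $c$ on which $c$ label-dependent columns always suffice. On these matrices label-independent samplers need $c^{2-\delta}$ columns, even for a prescribed constant multiple of the error. At quasi-polynomial size, the construction matches the general bound within a factor $O(\log(c\log l))$. We prove that the label-dependent columns exist, but give no efficient algorithm for finding them.

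## Introduction

The accuracy of a kernel method depends on its kernel, which is usually chosen by minimizing a criterion over a set of candidates. A basic criterion is the optimal value of regularized least squares. Computing it directly on $l$ examples takes cubic time per candidate. Approximate kernel selection lowers this cost by substituting a structured matrix, such as the Nyström approximation built from $c$ columns (Williams and Seeger 2001). Its quality is measured by approximate consistency, that is, by the difference between the approximate and the exact criterion (Ding and Liao 2014).

Most Nyström samplers look only at the kernel matrix. Ding et al. (2019) argued that this separation from the learning task limits approximate consistency, and designed a sampler that also receives the labels. They state an error bound of order $l^{\rho-1/2}$ for all bounded labels. It uses a constant fraction of the columns and assumes a gap, governed by $\rho\in(0,1/2)$, after a constant number of eigenvalues. Their analysis does not say how much is gained by knowing the labels. We therefore ask: *on a given kernel matrix, how many fewer columns can the best criterion-driven rule use than the best rule that never sees the labels?*

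A logarithmic gain is easy to find. If the feature vectors form a fine net of a sphere of dimension $\Theta(\log l)$, one of them points along any target, whereas $\Omega(\log l)$ are needed to serve all targets. One might expect this to be the whole effect, since a set of $c$ columns carries only $c\log l$ bits. We show that the extremal gap is quadratic.

Our contributions are as follows. First, we prove a lower bound for every kernel matrix and every selection rule: up to a logarithm and a constant factor in accuracy, labels can at best reduce the number of columns to its square root. Second, if only $k$ eigenvalues exceed the accuracy level, labels save at most a factor $4k$, again up to a constant factor in accuracy. This factor is a constant under the assumptions of Ding et al. Third, we construct kernel matrices showing that the first bound is nearly tight and the second is tight up to a constant. Finally, we transfer the quadratic gap to Gaussian kernels with large bandwidth and small regularization.

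## Related Work

Label-independent column selection has strong guarantees in terms of the spectrum. Examples are ridge leverage scores (Alaoui and Mahoney 2015; Musco and Musco 2017) and optimal sampling recovery (Dolbeault, Krieg, and Ullrich 2023; Chkifa et al. 2026). Label-dependent selection goes back at least to sparse greedy regression (Smola and Bartlett 2001) and predictive low-rank decomposition (Bach and Jordan 2005). Borodow (2026) studies the value of labels when training rows are selected for least squares. In our problem all rows enter the loss, and basis functions are selected.

In approximation theory, the analogous question compares quadrature for a known weight with recovery of the whole integrand. Bach (2017) bounds both in terms of eigenvalues. Hinrichs et al. (2022) derive lower bounds for recovery from lower bounds for integration. This corresponds to the easy direction of our comparison, and Theorem 1 is a converse. The closest precursor of its first step is the work of Temlyakov (1998), which limits approximation from a finite family of subspaces by counting them. Such arguments bound a dimension, but do not produce a subspace spanned by few columns.

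Our proofs use several known tools:

- the change of density of Lewis (1978), extended to exponents below one by Schechtman and Zvavitch (2001);
- Gaussian sign rounding (Goemans and Williamson 1995; Nesterov 1998) and hyperplane hashing (Charikar 2002);
- a determinant potential, as for barycentric spanners (Awerbuch and Kleinberg 2008).

The construction uses a signed form of even covers in random hypergraphs (Feige, Kim, and Ofek 2006), near the density of the hypergraph Moore bound (Guruswami, Kothari, and Manohar 2022). Its main new ingredient, Lemma 5, is a robust lower bound on the generalized Hamming weights (Wei 1991) of the associated real code.

To our knowledge, earlier work contains neither a comparison of the two column counts that holds for every kernel matrix, nor a polynomial separation between them on matrices of polynomial size.

## Notations and Preliminaries

Let $\mathbf K$ be the Gram matrix of vectors $\phi_1,\dots,\phi_l$ in a Euclidean space, with eigenvalues $\lambda_1(\mathbf K)\ge\lambda_2(\mathbf K)\ge\cdots$. For $S\subseteq[l]$, let $\mathcal H_S=\operatorname{span}\{\phi_i:i\in S\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. A vector in $\{\pm1\}^l$ is *balanced* if its entries sum to zero.

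We use the following facts about a standard Gaussian vector $z$. If $F$ is 1-Lipschitz, each tail of $F(z)-\mathbb EF(z)$ at distance $t$ has probability at most $e^{-t^2/2}$. For $M$ such functions, $\mathbb E\max_iF_i\le\max_i\mathbb EF_i+\sqrt{2\ln M}$ (Boucheron, Lugosi, and Massart 2013). For $a\neq0$,
$$\mathbb E[\operatorname{sign}\langle a,z\rangle\,z]=\sqrt{2/\pi}\;a/\|a\|.$$
The signs of $\langle a,z\rangle$ and $\langle a',z\rangle$ differ with probability $\angle(a,a')/\pi$.

## Criterion-Driven Column Selection

For a regularization parameter $\mu>0$, put $\mathcal E_y(f)=\frac1l\sum_i(\langle f,\phi_i\rangle-y_i)^2+\mu\|f\|^2$. The criterion of Ding et al. (2019) is
$$\mathcal C(\mathbf K,y)=\min_f\mathcal E_y(f)=\mu y^{\mathrm T}(\mathbf K+\mu l\mathbf I)^{-1}y .$$
The Nyström matrix $\mathbf K_S=\mathbf K_{:,S}\mathbf K_{S,S}^\dagger\mathbf K_{S,:}$ is the Gram matrix of the projections of the $\phi_i$ onto $\mathcal H_S$. Hence $\mathcal C(\mathbf K_S,y)=\min_{f\in\mathcal H_S}\mathcal E_y(f)$. We study the error
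$$\Delta(S,y)=\mathcal C(\mathbf K_S,y)-\mathcal C(\mathbf K,y)\ge0 .$$
Truncating $\mathbf K_{S,S}$ to lower rank decreases $\mathbf K_S$ in the semidefinite order. Lower bounds on $\Delta$ therefore also cover the truncated approximation used by Ding et al.

Write
$$\Sigma=\tfrac1l\sum_i\phi_i\phi_i^{\mathrm T},\qquad \Sigma_\mu=\Sigma+\mu\mathbf I,\qquad b_y=\tfrac1l\sum_iy_i\phi_i,\qquad Ty=\Sigma_\mu^{-1/2}b_y .$$
Completing the square gives
$$\mathcal E_y(f)=\|y\|^2/l-\|Ty\|^2+\|\Sigma_\mu^{1/2}f-Ty\|^2. \tag{1}$$
With $E_S=\Sigma_\mu^{1/2}\mathcal H_S$, a subspace of the range of $T$, we obtain
$$\Delta(S,y)=\operatorname{dist}(Ty,E_S)^2. \tag{2}$$

**Definition 1.** *For given $\mathbf K$, $\mu$ and $\varepsilon>0$, let*
$$c_{\rm aware}(\varepsilon)=\max_{y\in\{\pm1\}^l}\min\{|S|:\Delta(S,y)\le\varepsilon\},$$
$$c_{\rm blind}(\varepsilon)=\min\{|S|:\Delta(S,y)\le\varepsilon\text{ for all }y\in[-1,1]^l\}.$$

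Both quantities allow full knowledge of $\mathbf K$ and unlimited computation. Any criterion-driven sampler with expected error at most $\varepsilon$ on every binary label vector needs a budget of at least $c_{\rm aware}(\varepsilon)$ columns. Clearly $c_{\rm aware}(\varepsilon)\le c_{\rm blind}(\varepsilon)$.

## The Square-Root Law

Our first theorem limits every criterion-driven sampler on every kernel matrix. The proofs of both theorems are in the appendices.

**Theorem 1.** *Let $\mathbf K$ be positive semidefinite, let $\mu,\varepsilon>0$, and suppose $c_{\rm aware}(\varepsilon)\le c$ for an integer $1\le c\le l$. Then:*

*(a) $c_{\rm blind}(121\varepsilon)\le400\,c^2\ln(el/c)$.*

*(b) If $\lambda_{k+1}(\mathbf K)\le\mu l\varepsilon$, then $c_{\rm blind}(25\varepsilon)\le4kc$.*

The proof finds $O(c\log l)$ relevant directions and spends $O(c)$ columns on each. For this to be necessary, exponentially many targets must have $c$-column approximations, yet independent targets must be unable to share many columns.

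We obtain such an example from data with a numerical part $u_i$, a unit vector, and a word $\sigma_i\in[N]^d$ of $d$ random categorical attributes. The kernel combines a linear kernel and an overlap kernel:
$$\mathbf K_{ii'}=\beta^2\langle u_i,u_{i'}\rangle+\frac{1-\beta^2}{d}\,\bigl|\{t\in[d]:\sigma_i(t)=\sigma_{i'}(t)\}\bigr| . \tag{3}$$
The criterion depends essentially on the numerical part. Since $\beta$ is small, a combination of columns is useful only if its categorical parts nearly cancel. We tune the number of examples so that cancelling sets of size $c$ are abundant, while any small set $S$ supports only about $|S|/c$ independent near-cancellations.

**Theorem 2.** *For every $\Lambda\ge1$ there is a constant $C_\Lambda\ge16$ with the following property. Let $c\ge2$ be even, let $d\ge16$ be an integer, and suppose $k:=cd/2\ge C_\Lambda$. Put $\lambda=k^{-21}$. There is a kernel matrix of the form (3), with unit diagonal and size $e^d\le l\le k^{41d}$, such that for every $\mu\ge\lambda$ and $\varepsilon=\lambda/(400\Lambda\mu)$:*

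*(i) Every $y\in[-1,1]^l$ has a set $S$ of $c$ columns with $\Delta(S,y)\le\varepsilon$.*

*(ii) There is a distribution on balanced label vectors under which every fixed $S$ with $|S|\le c\,k^{1-30/d}/C_\Lambda$ satisfies $\Delta(S,y)\ge3\Lambda\varepsilon$ with probability at least $1-3e^{-k/200}\ge1/2$.*

*(iii) $\lambda_{k+1}(\mathbf K)\le\mu l\varepsilon$.*

By averaging, (ii) also applies to randomized samplers that ignore the labels.

**Corollary 1.** *Fix $\Lambda\ge1$, and take $\mu,\varepsilon$ as in Theorem 2.*

*(a) For every $\delta\in(0,1)$ and all sufficiently large even $c$, some kernel matrix of size $l\le c^{O(1/\delta)}$ has $c_{\rm aware}(\varepsilon)\le c$ and $c_{\rm blind}(\Lambda\varepsilon)\ge c^{2-\delta}$.*

*(b) If $d\ge\max\{C_\Lambda,\ln c\}$, the matrix of Theorem 2 has $c_{\rm aware}(\varepsilon)\le c$ and*
$$c_{\rm blind}(\Lambda\varepsilon)=\Omega(kc)=\Omega\!\left(\frac{c^2\ln l}{\ln(c\ln l)}\right).$$

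*Proof.* For (a), take $d=\lceil60/\delta\rceil$ and use $k\ge c$. For (b), use $k^{1/d}\le e^2$, $d\ge\ln l/(41\ln k)$ and $k\le c\ln l$. ∎

Thus Theorem 1(a) is tight within a factor $O(\ln(c\ln l))$, and Theorem 1(b) is tight within a constant factor. This stays true if 121 and 25 are replaced by any larger constants. The gap also occurs for Gaussian kernels.

**Proposition 1.** *Fix $\mathbf K,\mu,\varepsilon$ as in Theorem 2. For all sufficiently small $\gamma>0$, statements (i) and (ii) hold for the matrix $[\exp(-\gamma\|\phi_i-\phi_{i'}\|^2)]_{i,i'}$ with regularization parameter $2\gamma e^{-2\gamma}\mu$.*

## Consequences for Approximate Kernel Selection

The assumptions of Ding et al. (2019) give $\lambda_{k+1}(\mathbf K)=O(l^\rho)$ for a constant $k$. For fixed $\mu$, Theorem 1(b) then applies to all $\varepsilon$ above a constant multiple of $l^{\rho-1}$, which includes their accuracy $l^{\rho-1/2}$. In that regime, a label-independent set matches any criterion-driven guarantee within constant factors in size and error.

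Outside that regime the gain can be nearly quadratic, and it does not require exponentially high precision. In Theorem 2, the choice $\mu=\lambda$ makes $\varepsilon$ a constant. For fixed $\mu$, the accuracy is inverse polynomial in $k$.

The sampler of Ding et al. does not realize this gain. Its probabilities are formed from the squared entries of a residual matrix multiplied entrywise by products of labels. They therefore depend only on the magnitudes of the rescaled labels, which are the same for all balanced label vectors. If its initial distribution ignores the labels, Theorem 2(ii) applies to it. On the matrices of Corollary 1(a), it needs $c^{2-\delta}$ columns where $c$ suffice.

## Conclusions

When accuracy is required for all bounded labels, criterion-driven selection can reduce the number of Nyström columns to about its square root, and no further, up to a logarithm and a constant factor in accuracy. Two questions remain open. One is the remaining factor $\ln(c\ln l)$. The other is whether a polynomial-time sampler can attain a polynomial gain on matrices of polynomial size.

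## Appendix: Proof of Theorem 1

Zero columns of a matrix do not affect the image of the cube, so we omit them when applying the following change of density.

**Lemma 1.** *Let $T$ have nonzero columns $t_i$ spanning a space $V$. Let $\psi:(0,\infty)\to[0,1]$ be continuous and equal to 1 for large arguments. There is a positive probability vector $w$ such that, with*
$$G=\sum_it_it_i^{\mathrm T}/w_i,\qquad J=(\psi(G)G^{-1})^{1/2},\qquad m=\operatorname{tr}\psi(G)$$
*defined on $V$, we have $\|Jt_i\|=\sqrt m\,w_i$ for all $i$. Moreover, $\|JTy\|\le\|G^{-1/2}Ty\|\le1$ whenever $\|y\|_\infty\le1$.*

*Proof.* Let $\Psi'(x)=\psi(x)/x$, and minimize $\operatorname{tr}\Psi(G)$ over the open simplex. We have $G\succeq TT^{\mathrm T}\succ0$ and $\|G\|\ge\|t_i\|^2/w_i$. So the objective tends to infinity at the boundary, and a minimizer exists.

At the minimizer, the partial derivatives $-\|Jt_i\|^2/w_i^2$ are all equal. Their $w$-weighted average is $-\operatorname{tr}(JGJ)=-m$, which gives the first claim. With $W=\operatorname{diag}(w)$, the matrix $G^{-1/2}TW^{-1/2}$ has norm 1 and $\|W^{1/2}y\|\le1$. This gives the second. ∎

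**Lemma 2.** *If $c_{\rm aware}(\varepsilon)\le c$, there is a matrix $T_1$ of rank at most $100c\ln(el/c)$ with $\|(T-T_1)y\|\le3\sqrt\varepsilon$ on $[-1,1]^l$.*

*Proof.* We may assume $T\ne0$. Apply Lemma 1 with $\psi=0$ on $(0,9\varepsilon/2]$, $\psi=1$ on $[9\varepsilon,\infty)$, and $\psi$ linear in between. Then
$$\|J\|^2\le\frac1{9\varepsilon},\qquad\operatorname{tr}J^2\le\frac{2m}{9\varepsilon}.$$
Let $P$ project onto the eigenvectors of $G$ with eigenvalue at least $9\varepsilon$, and put $T_1=PT$. Its rank is at most $m$, and $\|(T-T_1)y\|\le\|(\mathbf I-P)G^{1/2}\|\le3\sqrt\varepsilon$. It remains to bound $m$, which we may assume positive.

Let $z$ be standard Gaussian in $V$, and let $y_i=\operatorname{sign}\langle Jt_i,z\rangle$. Then
$$\mathbb E\langle JTy,z\rangle=\sqrt{2/\pi}\sum_i\|Jt_i\|=\sqrt{2m/\pi}.$$
By (2), $Ty=x+r$ with $\|r\|\le\sqrt\varepsilon$ and $x\in E_S$ for some $S$ of size $c$. Here $\|Jx\|\le1+1/3$. Writing $P_S$ for the projection onto $JE_S$, we get
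$$\langle JTy,z\rangle\le\tfrac43\max_{|S|=c}\|P_Sz\|+\sqrt\varepsilon\,\|Jz\| .$$
There are at most $(el/c)^c$ sets $S$, and each $P_S$ has rank at most $c$. Taking expectations gives
$$\bigl(\sqrt{2/\pi}-\sqrt{2/9}\bigr)\sqrt m\le\tfrac43(1+\sqrt2)\sqrt{c\ln(el/c)} .$$
Hence $m\le100c\ln(el/c)$. ∎

**Lemma 3.** *Suppose $c_{\rm aware}(\varepsilon)\le c$, and $T_1$ has rank $k$ and satisfies $\|(T-T_1)y\|\le a\sqrt\varepsilon$ on $[-1,1]^l$. Then $c_{\rm blind}((3a+2)^2\varepsilon)\le4kc$.*

*Proof.* The case $k=0$ is immediate. Put $\delta=(a+1)\sqrt\varepsilon$. Every sign vector $y$ has a set $S(y)$ of at most $c$ columns with $\operatorname{dist}(T_1y,E_{S(y)})\le\delta$.

Apply Lemma 1 to $T_1$ with $\psi\equiv1$, so that $m=k$ and $J=G^{-1/2}$. Let $y_i=\operatorname{sign}\langle Jt_i,z\rangle$ and $F=JT_1y$. Then
$$\mathbb E[Fz^{\mathrm T}]=\sqrt{\frac2\pi}\sum_i\frac{Jt_it_i^{\mathrm T}J}{\sqrt k\,w_i}=\sqrt{\frac{2}{\pi k}}\;\mathbf I .$$
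By Cauchy–Schwarz, $\mathbb E[FF^{\mathrm T}]\succeq\frac2{\pi k}\mathbf I$. For $k$ independent copies,
$$\mathbb E\det(F_1,\dots,F_k)^2=k!\,\det\mathbb E[FF^{\mathrm T}]\ge\left(\frac{2}{\pi e}\right)^k .$$
Fix sign vectors $y^1,\dots,y^k$ whose squared determinant is at least this large, and start from $S=\bigcup_jS(y^j)$.

On the range of $T_1$, consider the quadratic form
$$Q_S(x)=\|x\|^2+\delta^{-2}\operatorname{dist}(J^{-1}x,E_S)^2 .$$
It decreases as $S$ grows, and its determinant is always at least 1. Initially $Q_S(F_j)\le2$ for all $j$, so Hadamard's inequality gives $\det Q_S\le(\pi e)^k$.

While some sign vector has $\operatorname{dist}(T_1y,E_S)>2\delta$, add $S(y)$ to $S$. At $x=JT_1y$, the ratio of the new form to the old one is at most $(\|x\|^2+1)/(\|x\|^2+4)\le2/5$. All generalized eigenvalues of the new form relative to the old one are at most 1, and the smallest is at most $2/5$. So the determinant shrinks by a factor of at least $5/2$.

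Since $(5/2)^3>\pi e$, there are at most $3k$ steps. At the end $|S|\le4kc$, and $\operatorname{dist}(Ty,E_S)\le2\delta+a\sqrt\varepsilon$ for all sign vectors. Convexity extends this to the cube. ∎

Part (a) follows from Lemmas 2 and 3 with $a=3$. For (b), note that $T^{\mathrm T}T=l^{-1}\mathbf K(\mathbf K+\mu l\mathbf I)^{-1}$. The best approximation $T_1$ of rank at most $k$ therefore has $\|T-T_1\|^2\le\lambda_{k+1}(\mathbf K)/(\mu l^2)\le\varepsilon/l$. Apply Lemma 3 with $a=1$. ∎

## Appendix: Proof of Theorem 2

### The data set

Set
$$h=c/2,\quad n=k^2,\quad N=n^{40},\quad\tau=n^{-4},\quad\beta=n^{-5},\quad\nu=2/N,\quad\eta=\frac1{100\sqrt\Lambda}.$$
Then $k=hd$, $n\ge256$, $\lambda=\beta^2/k$ and $\varepsilon=25\eta^2\lambda/\mu$. We take $C_\Lambda$ large enough that $4\nu\le\eta^2\lambda$ and $3e^{-k/200}\le1/2$. Below, $C$ denotes constants that depend only on $\Lambda$.

Take an $\eta$-net of the unit sphere of $\mathbb R^d$ with at most $(3/\eta)^d$ points. Extend each point to an orthonormal basis, and list all these basis vectors and their negatives. The resulting list $\mathcal N$ has length $q\le2d(3/\eta)^d$. It is symmetric, and the average of $uu^{\mathrm T}$ over it is $\mathbf I/d$.

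Split $\mathbb R^k$ into $h$ blocks of dimension $d$. For each triple $(s,u,\pm)$ with $s\in[h]$ and $u\in\mathcal N$, create a *pool* of examples whose numerical part is $u$, placed in block $s$. Each pool consists of $R$ batches of $M$ examples, where
$$D=(4eN/h)^{d/2},\qquad M=\lceil cD\rceil,\qquad R=\lceil e(c\ln q+2)\rceil .$$
Thus $l=cqRM$ and $\frac1l\sum_iu_iu_i^{\mathrm T}=\mathbf I/k$. Using $R\le Ck$, $c^2d\le k^2$ and $N/h\ge\sqrt N$, we obtain
$$\max\{e^d,4dN^2\}\le D\le l\le k^3(CN/c)^{d/2}. \tag{4}$$
In particular $l\le k^{41d}$ when $C_\Lambda$ is large.

Draw the words $\sigma_i\in[N]^d$ independently and uniformly. A *cell* is a pair $(t,x)\in[d]\times[N]$, and it contains the examples with $\sigma_i(t)=x$. Let $\xi_i\in\{0,1\}^{dN}$ indicate the cells containing $i$, and let $\Xi$ have columns $\xi_i$. The vectors
$$\phi_i=\bigl(\beta u_i,\ \sqrt{(1-\beta^2)/d}\;\xi_i\bigr)$$
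have Gram matrix (3).

### Three properties of the random words

We first define a score for the coincidences in a sequence of examples. Let $L=\lceil8\ln n\rceil$. Take distinct examples $i_1,\dots,i_m$ with $m\le n$, and give each an arbitrary *tag* in $\{\pm1\}^L$. For $s'<s$, put $\omega(s,s')=2^{-g}$, where $g$ is the number of coordinates in which the two tags agree. Let $Z_s=1+\sum_{s'<s}\omega(s,s')$. For $t\in[d]$, define
$$z_{s,t}=\begin{cases}1&\text{if no earlier example lies in the cell }(t,\sigma_{i_s}(t)),\\ N\omega(s,s')/Z_s&\text{if exactly one does, namely }i_{s'},\\ N/n&\text{if at least two do.}\end{cases}$$

**Lemma 4.** *With positive probability, all of the following hold.*

*(P1) For all choices of $u_s^+,u_s^-\in\mathcal N$, $s\in[h]$, there are examples $i_s^\pm$ in the pools $(s,u_s^\pm,\pm)$ with $\sum_s\xi_{i_s^+}=\sum_s\xi_{i_s^-}$.*

*(P2) Every cell contains at most $2l/N$ examples.*

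*(P3) Every tagged sequence of length $m\le n$ has $\sum_{s,t}\ln z_{s,t}\le\Gamma m$, where $\Gamma=\ln(5\cdot3^d2^Ll)$.*

*Proof.* (P1) Call a tuple of $h$ positive and $h$ negative words *good* if, in every attribute, the positive symbols are distinct and the negative symbols are a permutation of them. A good tuple gives the required identity. Let $p$ be the probability that a uniform tuple is good. For a set $I$ of positions, let $\rho_I=\Pr(\text{good}\mid\text{words in }I)/p$. This is the density, relative to the uniform law, of the words in $I$ in a uniform good tuple.

We claim that $\rho_I\le D^{|I|}$. In one attribute, a uniform good tuple is given by a uniform injection $[h]\to[N]$ and an independent uniform permutation of $[h]$. Consider a feasible assignment of symbols to $I$ in which $j\le|I|/2$ symbols occur on both sides. It prescribes $j$ values of the permutation, which has probability $(h-j)!/h!\le(e/h)^j$. Given a compatible permutation, it prescribes $|I|-j$ values of the injection, which has probability at most $(2/N)^{|I|-j}$. The density in this attribute is thus at most
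$$2^{|I|}(eN/h)^j\le(4eN/h)^{|I|/2}.$$
The attributes are independent, so the claim follows.

Fix one batch in each of the $c$ chosen pools. Let $X$ count the good tuples that take one example from each batch. Two tuples sharing exactly the positions $I$ are both good with probability $p^2\,\mathbb E\rho_I^2\le p^2D^{|I|}$, since $\mathbb E\rho_I=1$. Such pairs form a fraction at most $M^{-|I|}$ of all pairs. Hence
$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le(1+D/M)^c\le e,$$
and $\Pr(X>0)\ge1/e$. The batches give $R$ independent trials, so (P1) fails with probability at most $q^ce^{-R/e}\le e^{-2}$.

(P2) By Chebyshev's inequality and (4), the failure probability is at most $dN\cdot N/l\le1/4$.

(P3) Fix a tagged sequence. Given the earlier words, $z_{s,1},\dots,z_{s,d}$ are independent, and each of the three cases contributes at most 1 to the expectation of $z_{s,t}$. So $\mathbb E\prod_{s,t}z_{s,t}\le3^{dm}$. There are at most $(2^Ll)^m$ tagged sequences of length $m$. By Markov's inequality, the failure probability is at most $\sum_{m\ge1}5^{-m}=1/4$.

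The three failure probabilities sum to less than 1. ∎

Fix words with these properties.

### Small sets support few near-cancellations

**Lemma 5.** *Let $|S|\le n$. Let $\mathcal D$ be a space of vectors supported on $S$ such that $\|\Xi\alpha\|\le\tau\|\alpha\|$ for all $\alpha\in\mathcal D$. Then $\dim\mathcal D\le Ck^{30/d}|S|/c$.*

*Proof.* Let $j=\dim\mathcal D\ge1$.

*Step 1: a Lewis basis.* Among matrices $A$ with $j$ columns in $\mathcal D$ and rows $a_i\in\mathbb R^j$, maximize
$$\tfrac12\ln\det(A^{\mathrm T}A)-2\sum_i\|a_i\|^{1/2}.$$
The objective tends to $-\infty$ as $\|A\|\to\infty$, so the maximum is attained at a matrix of full rank. Discard the zero rows. Number the remaining examples $1,\dots,m$, where $m\le|S|$, so that $w_s=\|a_s\|^{1/2}$ is nonincreasing. Write $\hat a_s=a_s/\|a_s\|$. Differentiating along $A(\mathbf I+tX)$ for symmetric $X$ gives
$$\sum_sw_s\hat a_s\hat a_s^{\mathrm T}=\mathbf I_j . \tag{5}$$
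Hence $\sum_sw_s=j$, $w_s\le1$ and $\|A\|^2\le\sum_sw_s^4\le j$.

For each cell $v$, the vector $\sum_{s\in v}a_s$ is a row of $\Xi A$. Its norm is therefore at most $\zeta^2:=\tau\sqrt j$. At most $dm$ cells are occupied by these $m$ examples, and
$$dm\zeta\le dj/n. \tag{6}$$

*Step 2: one cell.* In an occupied cell $v$, let $a$ and $a'$ be the first two rows, with $a'=0$ if there is only one. Let $p_v=\|a'\|^{1/2}$, and let $r_v$ be the total weight of the third and later rows. Each of those rows has weight at most $p_v$, so
$$\|a+a'\|\le p_vr_v+\zeta^2 .$$
Thus $\|a\|\le p_v^2+p_vr_v+\zeta^2$, and $\|a\|^{1/2}\le p_v+r_v/2+\zeta$. Put $p=\sum_vp_v$ and $r=\sum_vr_v$. Summing the weights over all occupied cells gives
$$dj\le2p+\tfrac32r+dm\zeta . \tag{7}$$

If $p_v>0$, let $\theta_v=\angle(a,-a')/\pi\le1$. Since $\|a\|\ge\|a'\|$,
$$\theta_v\le\|\hat a+\hat a'\|\le\frac{\|a+a'\|}{\|a'\|}\le\frac{r_v}{p_v}+\frac{\zeta^2}{p_v^2}.$$
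Treating the cases $p_v\le\zeta$ and $p_v>\zeta$ separately, we get
$$p_v\theta_v\le r_v+\zeta. \tag{8}$$

*Step 3: random tags.* Tag example $s$ with the signs of the inner products of $a_s$ with $L$ independent standard Gaussian vectors. If $\theta=\angle(a_s,-a_{s'})/\pi$, the two tags agree in each coordinate with probability $\theta$. Hence
$$\mathbb E\ln\omega(s,s')\ge-L\theta,\qquad\mathbb E\,\omega(s,s')=(1-\theta/2)^L .$$
An earlier example with $\theta\le1/4$ has weight at least $w_s$ and satisfies $\langle\hat a_s,\hat a_{s'}\rangle^2\ge1/2$. By (5) there are at most $2/w_s$ of these. Every other earlier example has $\mathbb E\omega\le(7/8)^L\le1/n$. So $\mathbb EZ_s\le2+2/w_s\le4/w_s$, and Jensen's inequality gives $\mathbb E\ln Z_s\le\ln(4/w_s)$.

*Step 4: comparison with (P3).* Property (P3) holds for all tags and for every prefix of the sequence. Summation by parts therefore gives $\sum_sw_s\sum_t\ln z_{s,t}\le\Gamma j$. Take the expectation over the tags, group the terms by cell, and use (8). With the convention $0\ln0=0$,
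$$\Gamma j\ge\sum_vp_v\ln\frac{Np_v}4-L(r+dm\zeta)+r\ln\frac Nn .$$

Put $\bar w=j/m\in[1/n,1]$ and $\Theta=\ln(N\bar w/4)\in[0,40\ln n]$. Since $x\ln(x/\bar w)\ge-\bar w$ for $x\ge0$, the sum over $v$ is at least $p\Theta-dj$. Since $L\le9\ln n$, we have $\ln(N/n)-L\ge30\ln n\ge\frac34\Theta$. Using (7),
$$\Gamma j\ge\Theta\bigl(p+\tfrac34r\bigr)-dj-Ldm\zeta\ge\tfrac12\Theta dj-dj-\bigl(\tfrac12\Theta+L\bigr)dm\zeta .$$
By (6) and $29\ln n\le n$, the last subtracted term is at most $dj$. Hence $\Theta\le2\Gamma/d+4$.

Finally, (4) and $2^L\le k^{12}$ give $e^{2\Gamma/d}\le Ck^{30/d}N/c$. Therefore $j/m=4e^\Theta/N\le Ck^{30/d}/c$. ∎

### Reduction to the numerical part

Split $\Sigma$ according to the two parts of $\phi_i$. Then $\Sigma_{11}=\lambda\mathbf I$. The column sums of $\Xi$ equal $d$ and its row sums are at most $2l/N$, so $\|\Xi\|^2\le2dl/N$ and $\|\Sigma_{22}\|\le\nu$. The numerical part of $\mathbf K$ has rank $k$, so $\lambda_{k+1}(\mathbf K)\le l\nu\le\mu l\varepsilon$. This proves (iii). Positive semidefiniteness also gives
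$$\|\Sigma_{21}\|\le\sqrt{\lambda\nu},\qquad\mu\mathbf I\preceq\Sigma_\mu\preceq3\mu\mathbf I. \tag{9}$$

For $y\in[-1,1]^l$, define
$$x_y=\frac{\sqrt k}l\sum_iy_iu_i,\qquad f^0=\frac{\sqrt\lambda}{\lambda+\mu}(x_y,0).$$
By Cauchy–Schwarz and the isotropy of $\mathcal N$, each block of $x_y$ has norm at most $\sqrt k/(h\sqrt d)=1/\sqrt h$. In particular $\|x_y\|\le1$.

The first part of $b_y$ is $\sqrt\lambda\,x_y$, and its second part has norm at most $\sqrt\nu$ because $\|y\|^2\le l$. So $\|\Sigma_\mu f^0-b_y\|\le2\sqrt\nu$, and
$$\|\Sigma_\mu^{1/2}f^0-Ty\|\le2\sqrt{\nu/\mu}\le\eta\sqrt{\lambda/\mu}. \tag{10}$$

### Proof of (i)

Each block of $\sqrt h\,x_y$ lies in the unit ball, so it is a difference of two unit vectors. It is thus within $2\eta$ of $u_s^+-u_s^-$ for some $u_s^\pm\in\mathcal N$. Let $S$ consist of the $c$ examples given by (P1), and put
$$f=\frac{\sqrt\lambda}{(\lambda+\mu)\beta\sqrt h}\sum_s\bigl(\phi_{i_s^+}-\phi_{i_s^-}\bigr)\in\mathcal H_S .$$
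The categorical part of $f$ vanishes, so $\|f-f^0\|\le2\eta\sqrt\lambda/\mu$. By (9) and (10),
$$\Delta(S,y)\le\|\Sigma_\mu^{1/2}f-Ty\|^2\le(2\sqrt3+1)^2\eta^2\lambda/\mu\le0.8\,\varepsilon. \tag{11}$$

### Proof of (ii)

Let $S$ be as in (ii), so that $|S|\le n$. Let $\mathcal D\subseteq\mathbb R^S$ be spanned by the eigenvectors of $\Xi_{:,S}^{\mathrm T}\Xi_{:,S}$ with eigenvalue at most $\tau^2$. Put $V=\{\sum_i\alpha_iu_i:\alpha\in\mathcal D\}$. By Lemma 5, $\dim V\le k/16$ when $C_\Lambda$ is large.

Let $f=(f_1,f_2)=\sum_{i\in S}\alpha_i\phi_i$, and let $\alpha'$ be the component of $\alpha$ orthogonal to $\mathcal D$. Since $2d\le n$,
$$\operatorname{dist}(f_1,V)\le\beta\sqrt n\,\|\alpha'\|\le\frac{\tau\|\alpha'\|}{\sqrt{2d}}\le\|f_2\| .$$
For every $x\in\mathbb R^k$ this gives $\operatorname{dist}(x,V)\le\|x-f_1\|+\|f_2\|\le\sqrt2\,\|(x,0)-f\|$. Combining this with (2), (9), (10) and $\lambda+\mu\le2\mu$ yields
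$$\sqrt{\Delta(S,y)}\ge\sqrt{\lambda/\mu}\left(\frac{\operatorname{dist}(x_y,V)}{2\sqrt2}-\eta\right). \tag{12}$$

Let $z$ be standard Gaussian in $\mathbb R^k$, and put $y_i=\operatorname{sign}\langle u_i,z\rangle$. These labels are almost surely balanced because $\mathcal N$ is symmetric. The function
$$z\mapsto\langle x_y,z\rangle=\frac{\sqrt k}l\sum_i|\langle u_i,z\rangle|$$
is 1-Lipschitz and has mean $\sqrt{2k/\pi}$. Let $P_V$ be the projection onto $V$. With probability at least $1-3e^{-k/200}$,
$$\langle x_y,z\rangle\ge0.697\sqrt k,\qquad\|P_Vz\|\le0.35\sqrt k,\qquad\|z\|\le1.1\sqrt k .$$
Since $\|x_y\|\le1$, we have $\langle x_y,z\rangle\le\|P_Vz\|+\operatorname{dist}(x_y,V)\|z\|$. On this event $\operatorname{dist}(x_y,V)\ge0.315$. As $\eta\le0.01$, inequality (12) gives
$$\Delta(S,y)\ge\frac{\lambda}{100\mu}=4\Lambda\varepsilon. \tag{13}$$
This completes the proof of Theorem 2. ∎

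## Appendix: Proof of Proposition 1

The $\phi_i$ are unit vectors, so the Gaussian kernel matrix equals $2\gamma e^{-2\gamma}\hat{\mathbf K}$, where
$$\hat{\mathbf K}=(2\gamma)^{-1}\mathbf 1\mathbf 1^{\mathrm T}+\mathbf K+\mathbf K'.$$
The matrix $\mathbf K'$ collects the higher terms of the exponential series. It is positive semidefinite by the Schur product theorem, and its entries are $O(\gamma)$. The criterion is unchanged when the matrix and the regularization are scaled together. We may therefore work with $\hat{\mathbf K}$ and $\mu$, using features $\hat\phi_i=((2\gamma)^{-1/2},\phi_i,\chi_i)$ with $\|\chi_i\|\to0$. All $o(1)$ terms below refer to $\gamma\to0$ and are uniform in $S$ and $y\in[-1,1]^l$.

Let $\bar y$ be the mean of $y$, and let $y^\circ=y-\bar y\mathbf 1$. A minimizer for $\hat{\mathbf K}_S$ has objective at most 1, so its norm is at most $\mu^{-1/2}$. Its first part adds a constant to the predictions, its second part lies in $\mathcal H_S$, and its third part changes the predictions by $o(1)$. Hence
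$$\mathcal C(\hat{\mathbf K}_S,y)\ge\min_t\mathcal C(\mathbf K_S,y^\circ-t\mathbf 1)-o(1).$$

Since $\sum_iu_i=0$, the number $\theta=\|T\mathbf 1\|$ satisfies $\theta^2\le\nu/\mu\le\varepsilon/100$. By (1), $\mathcal C(\mathbf K_S,y)=\|y\|^2/l-\|\Pi Ty\|^2$, where $\Pi$ projects onto $E_S$. As $\|Ty^\circ\|\le1$, replacing $y^\circ$ by $y^\circ-t\mathbf 1$ changes this value by at least $t^2(1-\theta^2)-2|t|\theta\ge-2\theta^2$. Thus
$$\mathcal C(\hat{\mathbf K}_S,y)\ge\mathcal C(\mathbf K_S,y^\circ)-\varepsilon/50-o(1). \tag{14}$$

For (ii), balanced labels satisfy $y=y^\circ$, and $\hat{\mathbf K}\succeq\mathbf K$ implies $\mathcal C(\hat{\mathbf K},y)\le\mathcal C(\mathbf K,y)$. By (13) and (14), the error is at least $3\Lambda\varepsilon$ for small $\gamma$, with the stated probability.

For (i), take $S$ and $f=\sum_{i\in S}\alpha_i\phi_i$ from (11), and note that $\sum_i\alpha_i=0$. Inequality (11) also holds for $y^\circ$, because $x_{y^\circ}=x_y$ and $\|y^\circ\|^2\le l$. For any $i_0\in S$, the vector $\sum_i\alpha_i\hat\phi_i+2\gamma\bar y\,\hat\phi_{i_0}$ has objective
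$$\mathcal E_{y^\circ}(f)+o(1)\le\mathcal C(\mathbf K,y^\circ)+0.8\,\varepsilon+o(1).$$
Comparing with (14) for $S=[l]$ shows that the error is at most $\varepsilon$ for small $\gamma$. ∎

## References

Alaoui, A., and Mahoney, M. W. 2015. Fast randomized kernel ridge regression with statistical guarantees. In *NIPS 28*.

Awerbuch, B., and Kleinberg, R. 2008. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences* 74(1):97–114.

Bach, F. 2017. On the equivalence between kernel quadrature rules and random feature expansions. *Journal of Machine Learning Research* 18(21):1–38.

Bach, F. R., and Jordan, M. I. 2005. Predictive low-rank decomposition for kernel methods. In *ICML*, 33–40.

Borodow, E. 2026. The value of labels in data selection for least squares. arXiv:2611.28169.

Boucheron, S.; Lugosi, G.; and Massart, P. 2013. *Concentration Inequalities*. Oxford University Press.

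Charikar, M. 2002. Similarity estimation techniques from rounding algorithms. In *STOC*, 380–388.

Chkifa, A.; Dolbeault, M.; Krieg, D.; and Ullrich, M. 2026. Constructive discretization and approximation in reproducing kernel Hilbert spaces. arXiv:2602.18719.

Ding, L., and Liao, S. 2014. Approximate consistency: Towards foundations of approximate kernel selection. In *ECML PKDD*, 354–369.

Ding, L.; Liu, Y.; Liao, S.; Li, Y.; Yang, P.; Pan, Y.; Huang, C.; Shao, L.; and Gao, X. 2019. Approximate kernel selection with strong approximate consistency. In *AAAI*.

Dolbeault, M.; Krieg, D.; and Ullrich, M. 2023. A sharp upper bound for sampling numbers in $L_2$. *Applied and Computational Harmonic Analysis* 63:113–134.

Feige, U.; Kim, J. H.; and Ofek, E. 2006. Witnesses for non-satisfiability of dense random 3CNF formulas. In *FOCS*.

Goemans, M. X., and Williamson, D. P. 1995. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM* 42(6):1115–1145.

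Guruswami, V.; Kothari, P. K.; and Manohar, P. 2022. Algorithms and certificates for Boolean CSP refutation: Smoothed is no harder than random. In *STOC*.

Hinrichs, A.; Krieg, D.; Novak, E.; and Vybíral, J. 2022. Lower bounds for integration and recovery in $L_2$. *Journal of Complexity* 72.

Lewis, D. R. 1978. Finite dimensional subspaces of $L_p$. *Studia Mathematica* 63:207–212.

Musco, C., and Musco, C. 2017. Recursive sampling for the Nyström method. In *NIPS 30*.

Nesterov, Y. 1998. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software* 9:141–160.

Schechtman, G., and Zvavitch, A. 2001. Embedding subspaces of $L_p$ into $\ell_p^N$, $0<p<1$. *Mathematische Nachrichten* 227:133–142.

Smola, A. J., and Bartlett, P. L. 2001. Sparse greedy Gaussian process regression. In *NIPS 13*.

Temlyakov, V. N. 1998. Nonlinear Kolmogorov widths. *Mathematical Notes* 63:785–795.

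Wei, V. K. 1991. Generalized Hamming weights for linear codes. *IEEE Transactions on Information Theory* 37(5):1412–1418.

Williams, C. K. I., and Seeger, M. 2001. Using the Nyström method to speed up kernel machines. In *NIPS 13*, 682–688.
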